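# Large portfolio allocation by the graphical lasso in strict factor markets: an optimal transport limit

Claude

*Autonomous unpublished manuscript*

Penalized likelihood estimators of the precision matrix are often applied directly to stock returns, although common factors make that matrix dense. We determine what the graphical lasso does in this situation. We consider $p\to\infty$ assets with a fixed number of pervasive factors and uncorrelated residuals. The penalty $\lambda\to0$ is assumed to dominate both $(\log p)/p$ and the entrywise error of the input, which may be any realized volatility matrix. The estimated graph then approaches the solution set of a transport problem on the factor loadings. If the loadings have a limiting density, the resulting minimum variance portfolio has bounded gross exposure and hedges every factor, although it is unconstrained and no factor is estimated. For one factor with positive betas that fill an interval, we solve the transport problem and find two phases. In the first, high betas are paired with low betas, the portfolio risk has an explicit asymptotic formula, and the reported variance is asymptotically one half of the portfolio's true residual variance. In the second, a nonvanishing short position condenses on $o(p)$ stocks and the ratio of the risk to the minimum risk diverges.

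Keywords and phrases: Portfolio allocation, Graphical lasso, Factor model, Optimal transport, High-frequency data, Regularization.

## 1. INTRODUCTION

The minimum variance portfolio of Markowitz [16] is proportional to the row sums of the inverse volatility matrix. High-frequency prices allow each entry of the volatility matrix to be estimated accurately from a short time window, even under microstructure noise (Wang and Zou [23], Fan et al. [8], Tao et al. [22]). With many assets, however, accurate entries do not give an accurate inverse, and some regularization is needed.

One remedy is to constrain the weights. Jagannathan and Ma [14] showed that forbidding short sales amounts to shrinking the covariance matrix. Fan et al. [9, 8] bounded the excess risk under a gross-exposure limit $c$ by $2c^2$ times the largest entrywise error, for any covariance matrix.

A second remedy is to penalize the entries of the precision matrix, as the graphical lasso does (Yuan and Lin [24], Banerjee et al. [1], Friedman et al. [10]). Goto and Xu [11] reported good empirical performance of the resulting portfolios. Zou, Wang and Wu [25], motivated by the equivalence in [14], applied the SCAD penalty of Fan and Li [7] to a realized volatility matrix and used it to allocate the S&P 100 stocks. They also asked how much a short-sale constraint contributes. The theory of such estimators [18, 17], and of related portfolio methods [3, 4], relies on exact or approximate sparsity.

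Stock returns have common factors, so their precision matrix typically has order $p^2$ entries of size $1/p$. Spectral-norm bounds based on approximate sparsity are then informative only when $\lambda p\to0$. Heinävaara et al. [13] showed that $\ell_1$ methods can fail to recover the graph in models with latent-variable structure. The usual response is to change the estimator, either by adding a low-rank component (Chandrasekaran et al. [5]) or by treating the factors separately (Brownlees et al. [2], Ding et al. [6], Lee and Seregina [15]). To our knowledge, neither the limit of the unmodified estimator nor the risk of its portfolio has been found when $\lambda p\to\infty$.

In this article, we study this regime for strict factor models, with a penalty that dominates the entrywise error of the input. There are three main results.

First, for any fixed number of factors and $\lambda p/\log p\to\infty$, the graphical lasso asymptotically solves a transport problem on the loadings. When the value of that problem is below one, as it is for loadings with a density, the penalty acts as a gross-exposure constraint and the portfolio risk tends to zero. This is a converse to the observation of [14]. An example shows that the condition on the value cannot be dropped.

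Second, for one factor and positive, continuously distributed betas satisfying an explicit inequality, we find the limiting graph, weights and risk. The residual variance of the portfolio is asymptotically twice its reported variance, whatever the beta distribution within this phase. The SCAD iteration of [25], started at zero, returns the same estimator.

Third, when that inequality is strictly reversed, the highest-beta stocks become hubs and the ratio of the risk to the minimum risk diverges.

Section 2 describes the estimator and the transport problem. Section 3 states the asymptotic results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. METHODS

Let the log prices of $p$ assets follow an Itô process with spot volatility $\sigma(t)$, and let $\Sigma=\int_0^1\sigma(t)\sigma(t)^\top dt$. A portfolio $w$ with $w^\top\mathbf 1=1$ has risk $R(w)=w^\top\Sigma w$ and gross exposure $\|w\|_1$. The minimum risk is $R_{\min}=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$.

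For a matrix $A$, write $|A|_1=\sum_{i,j}|A_{ij}|$ and $|A|_\infty=\max_{i,j}|A_{ij}|$. We write $a\sim b$ if $a/b\to1$. Weak convergence of signed measures means convergence of the integrals of continuous functions.

### 2.1 Realized volatility input

Let $S$ be a symmetric estimator of $\Sigma$, possibly indefinite, and put
$$\epsilon=|S-\Sigma|_\infty .$$
Our results use $S$ only through $\epsilon$.

For $n$ synchronous observations with sub-Gaussian noise, the multi-scale estimator has $\epsilon=O_P(n^{-1/4}\sqrt{\log(np)})$ under Conditions A1–A2 of [22, Theorem 1]. For nonsynchronous data, the pairwise-refresh estimator has $\epsilon=O_P(n^{-1/6}\sqrt{\log p})$ under the conditions of [8], where $n$ is the smallest number of pairwise refresh times.

### 2.2 Regularization

The graphical lasso is
$$\widehat\Omega=\arg\min_{\Omega\succ0}\Big\{-\log\det\Omega+\operatorname{tr}(S\Omega)+\lambda\sum_{i\ne j}|\Omega_{ij}|\Big\}. \tag{1}$$
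Suppose that $\epsilon\le\lambda$ and $\Sigma\succ\epsilon I$. Then the objective is at least $-\log\det\Omega+\operatorname{tr}\{(\Sigma-\epsilon I)\Omega\}$ and is strictly convex, so it has a unique minimizer.

Write $\widehat\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)-K$, where $K_{ii}=0$, and let $W=\widehat\Omega^{-1}$. The minimizer is characterized by
$$W_{ii}=S_{ii},\qquad |W_{ij}-S_{ij}|\le\lambda,\qquad W_{ij}=S_{ij}-\lambda\operatorname{sgn}K_{ij}\ \text{ if }K_{ij}\ne0. \tag{2}$$
The estimated portfolio and its reported variance are
$$\widehat w=\frac{\widehat\Omega\mathbf 1}{\mathbf 1^\top\widehat\Omega\mathbf 1},\qquad \widehat R=\widehat w^\top W\widehat w=\frac1{\mathbf 1^\top\widehat\Omega\mathbf 1}.$$

The SCAD iteration of [25] solves (1) repeatedly. At each step, the weight $\lambda$ on an entry is replaced by the SCAD derivative at the previous absolute value of that entry. This derivative equals $\lambda$ on $[0,\lambda]$. Hence the iteration started at zero stays at $\widehat\Omega$ whenever $|K|_\infty\le\lambda$.

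### 2.3 A transport problem for the loadings

In a strict factor market,
$$\Sigma=BB^\top+\Theta^{-1},\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_p). \tag{3}$$
Here $B$ has rows $b_i^\top$ with $b_i\in\mathbb R^r$, and the integrated factor covariance is absorbed into $B$. Define
$$\nu_p=\frac1{\operatorname{tr}\Theta}\sum_i\theta_i\delta_{b_i},\qquad \widehat{\mathcal K}=\frac1{\operatorname{tr}\Theta}\sum_{i\ne j}K_{ij}\delta_{(b_i,b_j)}.$$
Row $i$ of a precision matrix describes a hedge of asset $i$ by the other assets (Stevens [21]). Thus $\widehat{\mathcal K}$ records which loadings are used to hedge which.

Let $\nu$ be a probability measure with compact support $\mathcal B$. Call a symmetric finite signed measure $\mathcal K$ on $\mathcal B^2$ a *hedging plan* if
$$\iint f(b)f(b')\,d\mathcal K\le\int f^2d\nu\quad\text{for all continuous }f,\ \text{with equality for linear }f. \tag{4}$$
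Condition (4) implies $\int b'\,\mathcal K(db,db')=b\,\nu(db)$, so each loading is reproduced by its hedge. With $\|\cdot\|_{TV}$ denoting total variation mass, the transport problem is
$$\tau=\inf\{\|\mathcal K\|_{TV}:\ \mathcal K\text{ is a hedging plan}\}. \tag{5}$$

### 2.4 The single-index case

When $r=1$ and $b_i=\beta_i>0$, it is convenient to use reciprocal betas $x_i=1/\beta_i$. Put $N=\sum_i\theta_i\beta_i^2$ and
$$\mu_p=\frac1N\sum_i\theta_i\beta_i^2\delta_{x_i},\qquad \widehat\pi=\frac1N\sum_{i\ne j}K_{ij}\beta_i\beta_j\delta_{(x_i,x_j)}.$$
Suppose that $\mu_p$ has a weak limit $\mu$ with support $[x_0,x_1]$, where from now on $x_0$ and $x_1$ denote these endpoints. Let its distribution function $F$ be continuous. If $\widehat\Omega$ is replaced by $\Sigma^{-1}$, then $\widehat\pi$ tends to the product measure $\mu\otimes\mu$.

For $0\le\alpha\le1$, define
$$T_\alpha(x)=F^{-1}\big((1-\alpha-F(x))_+\big),\qquad m_\alpha=F^{-1}\Big(\frac{1-\alpha}2\Big),$$
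$$\phi_\alpha(x)=\frac{m_\alpha^2}2+\int_{m_\alpha}^xT_\alpha(u)\,du,\qquad \chi(\alpha)=x_0^2+2\phi_\alpha(x_0).$$
The countermonotone coupling of $\mu+\alpha\delta_{x_0}$ with itself pairs opposite quantiles. It is given by
$$\pi_\alpha=(\mathrm{id},T_\alpha)_\#\mu+\delta_{x_0}\otimes\mu|_{\{F>1-\alpha\}}, \tag{6}$$
where $\#$ denotes the image measure. We write $T,m,\phi$ when $\alpha=0$.

Finally, set
$$V=\operatorname{Var}_\mu(x),\qquad \varrho=\operatorname{Corr}_\mu(x,Tx),\qquad \gamma=\frac{\int(x-Tx)\{\phi(x)-\phi(Tx)\}\,d\mu}{\int(x-Tx)^2\,d\mu}.$$
Since $T$ is strictly decreasing, $-1\le\varrho<0$, and $\varrho=-1$ exactly when $\mu$ is symmetric. Since $\phi'=T$, we have $x_0\le\gamma\le x_1$.

## 3. ASYMPTOTIC PROPERTIES

All limits are taken along a sequence with $p\to\infty$. We use the following conditions.

(A1) Model (3) holds with $r$ fixed and $\kappa^{-1}\le\theta_i\le\kappa$ for a constant $\kappa$. The measures $\nu_p$ converge weakly to $\nu$. The support $\mathcal B$ of $\nu$ is compact and contains every $b_i$, and $\int bb^\top d\nu$ is nonsingular.

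(A2) $\lambda\to0$, $\epsilon/\lambda\to0$ and $\lambda p\to\infty$.

(A3) $r=1$, $\nu$ has no atoms, and $\mathcal B$ is an interval in $(0,\infty)$.

Conditions (A1) and (A3) give the setting of Section 2.4. The results are deterministic. If (A1) and, where used, (A3) hold almost surely while $\epsilon/\lambda\to0$ in probability, the conclusions about weights and risks hold in probability, by passing to almost surely convergent subsequences.

**Theorem 3.1.** *Assume (A1), (A2) and $\lambda p/\log p\to\infty$.*

*(i) We have $|K|_1/\operatorname{tr}\Theta\to\tau$, and every weak limit point of $\widehat{\mathcal K}$ is a hedging plan that attains (5).*

*(ii) Always $\tau\le1$. The inequality is strict unless, under $\nu$, the length of $b$ is almost surely a function of its direction. In particular, $\tau<1$ if $\nu$ has a density or if (A3) holds.*

*(iii) If $\tau<1$, then*
$$\limsup\|\widehat w\|_1^2\le\frac{1+\tau}{1-\tau},\qquad \|B^\top\widehat w\|_2=O(\lambda),\qquad R(\widehat w)=O(\lambda).$$

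When $\tau<1$, any gross-exposure limit above $\sqrt{(1+\tau)/(1-\tau)}$ is therefore eventually inactive. The no-short-sale constraint behaves differently. If all loadings on some factor are at least $b_*>0$, every long-only portfolio has risk at least $b_*^2$, while $R(\widehat w)\to0$. The need for short positions under a dominant factor was pointed out by Green and Hollifield [12]. The theorem shows that the penalized estimator finds such positions without a factor model.

In the single-index case, the sign of $\chi(0)$ separates two phases. The next theorem describes the first.

**Theorem 3.2 (diffuse phase).** *Assume (A1)–(A3) and $\chi(0)>0$.*

*(i) For large $p$ all $K_{ij}\ge0$. Moreover, $|K|_\infty=o(\lambda)$ and $\widehat\pi\to\pi_0$ weakly. In particular, the SCAD iteration started at zero returns $\widehat\Omega$ for large $p$.*

*(ii) Uniformly in $i$,*
$$\widehat w_i=\frac{\theta_i\{1-\beta_iT(1/\beta_i)\}}{NV(1-\varrho)}+o(1/p).$$

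*(iii) We have $\widehat w^\top\Theta^{-1}\widehat w\sim2\widehat R$ and $\beta^\top\widehat w\sim\gamma\lambda$. Furthermore,*
$$\widehat R\sim\frac{R_{\min}}{1-\varrho},\qquad R(\widehat w)\sim\frac{2}{1-\varrho}\,R_{\min}+\gamma^2\lambda^2. \tag{7}$$

If also $\lambda^2p\to0$, the reported variance is asymptotically half the true variance. The ratio $R(\widehat w)/R_{\min}$ then tends to a number in $[1,2)$, which equals one exactly when $\mu$ is symmetric. By contrast, if $\lambda p\to0$ and $\epsilon\le\lambda$, then (2) gives $\|W-\Sigma\|_2\to0$, and so $\widehat R\sim R(\widehat w)\sim R_{\min}$.

**Theorem 3.3 (hub phase).** *Assume (A1)–(A3), $\lambda p/\log p\to\infty$ and $\chi(0)<0$. Then $\chi$ has a smallest zero $\alpha\in(0,1)$, and*
$$\widehat\pi\to\pi_\alpha-\alpha\,\delta_{(x_0,x_0)}\quad\text{weakly}.$$
*The measure $\sum_i\widehat w_i\delta_{x_i}$ converges weakly to a signed measure with an atom at $x_0$ of mass*
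$$-\frac{2x_0\int_{\{F>1-\alpha\}}(y-x_0)\,d\mu(y)}{\iint(x-y)^2\,d\pi_\alpha}<0. \tag{8}$$
*Consequently $R(\widehat w)/R_{\min}\to\infty$.*

In this phase the highest-beta stocks carry a nonvanishing short position. Some of their estimated partial correlations are negative, although every true partial correlation is positive.

In the diffuse phase, the order of the risk is the best that entrywise accuracy can guarantee.

**Corollary 3.4.** *Assume (A1), (A3), $\chi(0)>0$ and $\epsilon\le e$, where $e\to0$ is known. There is a constant $C$, depending only on $\nu$ and $\kappa$, such that $\lambda=Ce+p^{-1/2}$ gives*
$$R(\widehat w)=O(1/p+e^2).$$
*No rule based on $S$ has risk of smaller order for all markets and inputs satisfying these conditions.*

## 4. EXAMPLES

### 4.1 Locating the two phases

We have $\chi(0)=x_0^2+m^2-2\int_{x_0}^mT$, and $m<T<x_1$ on $(x_0,m)$. Therefore
$$x_0^2+2x_0x_1-x_1^2<\chi(0)<x_0^2+2x_0m-m^2 .$$
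The market is in the diffuse phase if the largest beta is at most $1+\sqrt2$ times the smallest. It is in the hub phase if the largest beta is at least $1+\sqrt2$ times the weighted median $1/m$.

For an explicit case, take equal residual variances and betas uniform on $[1/2,3/2]$. Then $m=(4/7)^{1/3}$ and
$$\chi(0)\ge x_0^2+m^2-2x_1(m-x_0)>0.4.$$
The limiting graph joins $\beta$ to $\beta'$ when $\beta^3+\beta'^3=7/2$. The weights are asymptotically proportional to $1-\beta(7/2-\beta^3)^{-1/3}$, whereas the optimal weights are proportional to $1-12\beta/13$. Numerical integration gives $2/(1-\varrho)\approx1.22$.

### 4.2 A market in which hedging fails

The condition $\tau<1$ cannot be removed from Theorem 3.1(iii), even when a long-only portfolio hedges the factor. Let $p=3q$ and $\Sigma=\beta\beta^\top+I$, where $2q$ betas equal $1$ and $q$ equal $-1$. Taking $f(b)=b$ in (4) shows that $\tau=1$. The best long-only portfolio has risk $O(1/p)$.

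**Proposition 4.1.** *In this market, for every $\lambda\in(0,1/2]$ there is an input with $\epsilon=O(p^{-1/4})$ for which $R(\widehat w)\ge1-O(p^{-1/4})$. The constants do not depend on $\lambda$.*

The choice $\lambda=p^{-1/8}$ satisfies all the other conditions of Theorem 3.1. Unlike a gross-exposure constraint, the penalty therefore gives no assumption-free guarantee of vanishing excess risk.

## 5. DISCUSSION AND CONCLUSIONS

In a strict factor market and in the regime studied here, the likelihood forces every asset to be hedged against the factors. The penalty then selects a symmetric system of hedges of least total size. For generic loadings this keeps the portfolio's exposure bounded and drives its risk to zero without any sparsity. With one factor and under (A3), the selected edges reflect the ranking of the betas rather than any residual dependence, so they should not be read as economic links.

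The results have several limits. Residuals are uncorrelated, and the penalty must dominate the entrywise error, so tuning by BIC is not covered. Exact risks, and the identification with SCAD, are established only in the single-index diffuse phase. The risk is the ex-post risk of one period and includes no forecasting error. Finally, these large-$p$ statements do not settle the comparison for 100 stocks, where [25] found lower median risk under the no-short-sale constraint.

## APPENDIX A. PROOFS

We write $C$ for constants that may change from line to line. For $A\succeq0$, the Cauchy–Schwarz inequality applied to $z$ and the sign vector of $Az$ gives
$$\|Az\|_1^2\le|A|_1\,z^\top Az. \tag{9}$$
Under (A1), the entries of $(B^\top B)^{-1}B^\top$ are $O(1/p)$.

We also use a standard fact from one-dimensional transport [19, Chapter 2]. Call a set *antitone* if $(x-x')(y-y')\le0$ for any two of its points. A finite nonnegative measure supported on an antitone set is the countermonotone coupling of its marginals. If $\Phi(x)+\Phi(y)\le xy$ for all $x,y$, then the set where equality holds is antitone, because two of its points satisfy $xy+x'y'\le xy'+x'y$.

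### A.1 Proof of Theorem 3.1

*Proof.* **Step 1: part (ii).** Let $\nu_u$ be the conditional law of $b$ given that $b\ne0$ and $b/\|b\|_2=u$. Mix the measures
$$\frac{\|b\|_2\|b'\|_2\,\nu_u(db)\,\nu_u(db')}{\int\|b\|_2^2\,d\nu_u}$$
over $u$, using the image of $\nu|_{\{b\ne0\}}$ under $b\mapsto b/\|b\|_2$. The Cauchy–Schwarz inequality on each ray gives (4), with equality for linear $f$. The displayed measure has mass
$$\Big(\int\|b\|_2\,d\nu_u\Big)^2\Big/\int\|b\|_2^2\,d\nu_u\le1,$$
with equality only if $\nu_u$ is a point mass. This proves (ii).

**Step 2: a comparison matrix.** Fix a hedging plan $\mathcal K$ and $h\in(0,1)$. Take a finite continuous partition of unity $\{\psi_l\}$ on $\mathcal B$ whose members are nonzero and have supports of diameter at most $h$. Each $\int\psi_l\,d\nu$ is positive, so
$$c_p=\max_l\frac{\int\psi_l\,d\nu}{\int\psi_l\,d\nu_p}$$
satisfies $c_p\ge1$ and $c_p\to1$. Define probability vectors $q(b)\in\mathbb R^p$ by
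$$q_i(b)=\sum_l\psi_l(b)\frac{\theta_i\psi_l(b_i)}{\sum_j\theta_j\psi_l(b_j)}.$$
For fixed $h$ their entries are $O(1/p)$, and $\|B^\top q(b)-b\|_2\le h$. Jensen's inequality gives
$$\int\{q(b)^\top z\}^2d\nu\le\sum_iz_i^2\int q_i\,d\nu\le c_p\,\frac{z^\top\Theta z}{\operatorname{tr}\Theta}.$$
Hence, by (4),
$$A=\Theta-\frac{\operatorname{tr}\Theta}{c_p}\iint q(b)q(b')^\top d\mathcal K\succeq0,\qquad |A-\Theta|_1\le\|\mathcal K\|_{TV}\operatorname{tr}\Theta .$$

The equality case of (4) gives $\operatorname{tr}(B^\top AB)\le Chp$ for large $p$. By (9), $|AB|_1\le C\sqrt h\,p$. Let $\Pi=B(B^\top B)^{-1}B^\top$. It follows that $|A\Pi|_1$ and $|\Pi A\Pi|_1$ are at most $C\sqrt h\,p$. Thus
$$\Omega_0=(I-\Pi)A(I-\Pi)+\Theta/p$$
satisfies, for large $p$ and with $C$ independent of $h$,
$$|\Omega_0-\Theta|_1\le\|\mathcal K\|_{TV}\operatorname{tr}\Theta+C\sqrt h\,p,\qquad \operatorname{tr}(B^\top\Omega_0B)=O(1). \tag{10}$$

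Put $\ell(\Omega)=\operatorname{tr}(\Theta^{-1}\Omega)-\log\det(\Theta^{-1}\Omega)-p$. For fixed $h$, the matrix $(I-\Pi)A(I-\Pi)-\Theta$ has bounded rank and bounded spectral norm. All but boundedly many eigenvalues of $\Theta^{-1}\Omega_0$ therefore equal $1+1/p$. The others are bounded above and are at least $1/p$. Hence $\ell(\Omega_0)=O(\log p)=o(\lambda p)$.

**Step 3: part (i).** Up to an additive constant, the objective in (1) is
$$\ell(\Omega)+\operatorname{tr}(B^\top\Omega B)+\operatorname{tr}\{(S-\Sigma)\Omega\}+\lambda\sum_{i\ne j}|\Omega_{ij}|.$$
Let $\Delta=\sum_i|\omega_i-\theta_i|$. Comparing $\widehat\Omega$ with $\Omega_0$ gives
$$\ell(\widehat\Omega)+\operatorname{tr}(B^\top\widehat\Omega B)+(\lambda-\epsilon)|K|_1\le(\lambda+\epsilon)|\Omega_0-\Theta|_1+\epsilon\Delta+o(\lambda p). \tag{11}$$
By Hadamard's inequality, $\ell(\widehat\Omega)\ge\sum_i(u_i-1-\log u_i)$ with $u_i=\omega_i/\theta_i$. Also $s|u-1|\le u-1-\log u+s^2$ for $u>0$ and $0\le s\le1/2$. Taking $s=\sqrt\lambda$, we obtain
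$$\Delta\le\kappa\lambda^{-1/2}\{\ell(\widehat\Omega)+\lambda p\}.$$
So $\epsilon\Delta$ can be absorbed in (11). This yields $\ell(\widehat\Omega)=O(\lambda p)$ and
$$\Delta=o(p),\qquad \operatorname{tr}(B^\top\widehat\Omega B)=o(p),\qquad \limsup\frac{|K|_1}{\operatorname{tr}\Theta}\le\|\mathcal K\|_{TV}+C\sqrt h.$$
Letting $h\to0$ and minimizing over $\mathcal K$ gives $\limsup|K|_1/\operatorname{tr}\Theta\le\tau$.

For continuous $f$ and $z_i=f(b_i)$,
$$0\le\frac{z^\top\widehat\Omega z}{\operatorname{tr}\Theta}=\int f^2d\nu-\iint f(b)f(b')\,d\widehat{\mathcal K}+o(1),$$
and this quantity tends to zero when $f$ is linear. Every weak limit point of $\widehat{\mathcal K}$ is therefore a hedging plan. Every subsequence has such a limit point, since $\|\widehat{\mathcal K}\|_{TV}\le|K|_1/\operatorname{tr}\Theta$ is bounded. Lower semicontinuity of total variation now proves (i).

**Step 4: part (iii).** By Step 3,
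$$\mathbf 1^\top\widehat\Omega\mathbf 1\ge\{1-\tau-o(1)\}\operatorname{tr}\Theta,\qquad |\widehat\Omega|_1=\{1+\tau+o(1)\}\operatorname{tr}\Theta .$$
Thus $\widehat R=O(1/p)$, and (9) with $z=\mathbf 1$ gives the bound on $\|\widehat w\|_1$. Since $|W-\Sigma|_\infty\le2\lambda$,
$$R(\widehat w)\le\widehat R+2\lambda\|\widehat w\|_1^2=O(\lambda).$$
Finally, $W\widehat w=\widehat R\mathbf 1$ implies
$$BB^\top\widehat w=\widehat R\mathbf 1-\Theta^{-1}\widehat w-(W-\Sigma)\widehat w.$$
The right side has $\ell_1$ norm $O(\lambda p)$. Multiplying by $(B^\top B)^{-1}B^\top$ gives $\|B^\top\widehat w\|_2=O(\lambda)$. □

### A.2 Proof of Theorem 3.2

*Proof.* We first minimize (1) under the extra constraint $K_{ij}\ge0$, a sign restriction studied by Slawski and Hein [20]. Step 5 shows that the constraint can be removed. Until then, $\widehat\Omega,K,W,\widehat\pi$ refer to the constrained minimizer, which satisfies
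$$W_{ii}=S_{ii},\qquad W_{ij}\ge S_{ij}-\lambda,\qquad W_{ij}=S_{ij}-\lambda\ \text{ if }K_{ij}>0. \tag{12}$$
All error terms below are uniform in the asset indices.

We use the regression form of the optimality conditions, as in [1, 10]. Let $\xi\sim N(0,W)$, and put
$$P_{ik}=K_{ik}/\omega_i,\qquad H_i=\sum_kP_{ik}\xi_k,\qquad G_{ij}=\operatorname{Cov}(H_i,H_j).$$
Since $\operatorname{Cov}(\xi_i-H_i,\xi_k)=\delta_{ik}/\omega_i$, we have for $j\ne i$
$$G_{ii}=\sum_kP_{ik}W_{ki}=W_{ii}-\frac1{\omega_i},\qquad W_{ij}=\sum_kP_{ik}W_{kj}=G_{ij}+\frac{K_{ij}}{\omega_i\omega_j}. \tag{13}$$

**Step 1: a priori bounds.** Let $a_i=\sum_kP_{ik}\beta_k$ and $s_i=\sum_kP_{ik}$, so that $x_0a_i\le s_i\le x_1a_i$. By (12) and (13),
$$|G_{ii}-\beta_ia_i+\lambda s_i|\le\epsilon s_i. \tag{14}$$
In particular $G_{ii}\le\beta_ia_i$. On the other hand, $W_{kl}\ge\beta_k\beta_l-2\lambda$ for all $k,l$, so
$$G_{ii}=\sum_{k,l}P_{ik}P_{il}W_{kl}\ge a_i^2-2\lambda s_i^2\ge(1-C\lambda)a_i^2.$$
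Hence $a_i\le\beta_i+C\lambda$, $s_i\le C$ and $G_{ii}\le\beta_i^2+C\lambda$.

If $i\ne j$ and $K_{ij}=0$, then $W_{ij}=G_{ij}\le\sqrt{G_{ii}G_{jj}}\le\beta_i\beta_j+C\lambda$. Together with (12), this gives $|W-\Sigma|_\infty=O(\lambda)$. The identity for $W_{ij}$ in (13) now reads
$$\beta_j(\beta_i-a_i)=P_{ij}/\theta_j+O(\lambda),\qquad j\ne i.$$
Some $j\ne i$ has $P_{ij}\le s_i/(p-1)=O(\lambda)$. Using first this $j$ and then all $j$, we obtain
$$a_i=\beta_i+O(\lambda),\quad P_{ij}=O(\lambda),\quad G_{ii}=\beta_i^2+O(\lambda),\quad \omega_i=\theta_i+O(\lambda). \tag{15}$$

**Step 2: a concave potential.** Define
$$\varphi_i=\frac{1-x_i^2G_{ii}}{2\lambda},\qquad y_i=x_is_i,$$
$$d_{ij}=\frac{\operatorname{Var}(x_iH_i-x_jH_j)}{2\lambda},\qquad k_{ij}=\frac{x_ix_jK_{ij}}{\lambda\omega_i\omega_j}.$$
By (15), $\varphi_i=O(1)$ and $x_0-o(1)\le y_i\le x_1+o(1)$. Expanding the variance and using (13), for $i\ne j$,
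$$x_ix_jG_{ij}=1-\lambda(\varphi_i+\varphi_j+d_{ij}),\qquad x_ix_jW_{ij}=x_ix_jG_{ij}+\lambda k_{ij}. \tag{16}$$
Thus (12) becomes
$$\varphi_i+\varphi_j+d_{ij}-k_{ij}\le x_ix_j+o(1),\quad\text{with equality up to }o(1)\text{ if }K_{ij}>0, \tag{17}$$
and (14) becomes
$$1-2\lambda\varphi_i=x_ia_i-\lambda x_iy_i+o(\lambda). \tag{18}$$

Next, $G_{ij}=\sum_{k\ne j}P_{ik}W_{kj}+P_{ij}G_{jj}$. By (12) and (15), this is at least $\beta_ja_i-\lambda s_i-o(\lambda)$. Multiply by $x_ix_j$, use (16), and subtract (18). The result is
$$\varphi_j+d_{ij}\le\varphi_i+y_i(x_j-x_i)+o(1)\qquad\text{for all }i,j. \tag{19}$$
The functions $\Phi_p(x)=\min_i\{\varphi_i+y_i(x-x_i)\}$ are concave, uniformly bounded and uniformly Lipschitz on $[x_0,x_1]$. By (19),
$$\varphi_j=\Phi_p(x_j)+o(1),\qquad d_{ij}\le C|x_i-x_j|+o(1). \tag{20}$$

**Step 3: the entries of $K$ are $o(\lambda)$.** Fix $h\in(0,1)$ and a pair with $K_{ij}>0$. For large $p$, at least $c_hp$ indices $l$ satisfy $|x_l-x_j|\le h$, where $c_h>0$ does not depend on $j$. Since $\sum_lk_{il}=O(1/\lambda)=o(p)$, one such $l\ne i$ has $k_{il}=o(1)$.

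The function $\sqrt{d}$ is a bounded pseudometric, so (20) gives $|d_{ij}-d_{il}|\le C\sqrt h+o(1)$. Apply the equality in (17) to $(i,j)$ and the inequality to $(i,l)$. This gives
$$k_{ij}\le k_{il}+C\sqrt h+o(1).$$
As $h$ is arbitrary, $\max k_{ij}\to0$, that is, $|K|_\infty=o(\lambda)$.

**Step 4: identification of the limit.** Let $v_i=\sqrt{G_{ii}}$, so that $x_iv_i=1-\lambda\varphi_i+O(\lambda^2)$. By (13) and (16),
$$0\le v^\top\widehat\Omega v=\sum_{i,j}K_{ij}(W_{ij}-v_iv_j)=\lambda\sum_{i,j}K_{ij}\beta_i\beta_j\{k_{ij}-d_{ij}+O(\lambda)\}.$$
Hence $\sum_{i,j}K_{ij}\beta_i\beta_jd_{ij}=o(p)$. With (17) and (20), this yields
$$\iint\{xy-\Phi_p(x)-\Phi_p(y)\}\,d\widehat\pi\to0. \tag{21}$$

Take any subsequence along which $\Phi_p\to\Phi$ uniformly and $\widehat\pi\to\pi$ weakly. Both marginals of $\pi$ equal $\mu$, since
$$\sum_jK_{ij}\beta_i\beta_j=\omega_i\beta_ia_i=\theta_i\beta_i^2+O(\lambda).$$
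By (17) and Step 3, $\Phi(x)+\Phi(y)\le xy$ everywhere. By (21), equality holds on the support of $\pi$. Therefore $\pi=\pi_0$, whose support is the whole graph of $T$.

It follows that $\Phi(x')\le\Phi(x)+T(x)(x'-x)$ for all $x,x'$. Since $T$ is continuous, $\Phi'=T$. Also $2\Phi(m)=m^2$, so $\Phi=\phi$. By compactness, $\Phi_p\to\phi$ and $\widehat\pi\to\pi_0$ along the full sequence. We have also shown that $\phi(x)+\phi(Tx)=x\,T(x)$.

If $(x,y)$ is a limit point of pairs $(x_i,y_i)$, then (19) shows that $y$ is a supergradient of $\phi$ at $x$. For interior $x$ this forces $y=T(x)$. It does so at the endpoints too, because $y\in[x_0,x_1]$, $T(x_0)=x_1$ and $T(x_1)=x_0$. Thus
$$\max_i|\varphi_i-\phi(x_i)|\to0,\qquad \max_i|y_i-T(x_i)|\to0. \tag{22}$$

**Step 5: removal of the sign constraint.** Suppose that $i\ne j$ and $K_{ij}=0$. Since $\phi$ is increasing, (16) and (22) give
$$x_ix_j(S_{ij}+\lambda-W_{ij})\ge\lambda\{x_ix_j+\phi(x_i)+\phi(x_j)-o(1)\}\ge\lambda\{\chi(0)-o(1)\}>0.$$
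Hence (2) holds for large $p$, and the constrained minimizer is the graphical lasso. This proves (i).

**Step 6: weights and risk.** By (15) and (22),
$$(\widehat\Omega\mathbf 1)_i=\omega_i(1-s_i)=\theta_i\beta_i(x_i-Tx_i)+o(1).$$
The map $T$ is an involution that preserves $\mu$. Therefore
$$D:=\int x(x-Tx)\,d\mu=\frac12\int(x-Tx)^2d\mu=V(1-\varrho).$$
Summing over $i$ gives
$$\mathbf 1^\top\widehat\Omega\mathbf 1\sim ND,\qquad \sum_i(\widehat\Omega\mathbf 1)_i^2/\theta_i\sim2ND.$$
This proves (ii) and shows that $\widehat w^\top\Theta^{-1}\widehat w\sim2/(ND)\sim2\widehat R$.

By (18) and (22),
$$(\widehat\Omega\beta)_i=\omega_i\beta_i(1-x_ia_i)=\lambda\theta_i\beta_i\{\phi(x_i)-\phi(Tx_i)\}+o(\lambda).$$
Summing and symmetrizing under $T$ gives $\mathbf 1^\top\widehat\Omega\beta\sim\gamma\lambda ND$, so $\beta^\top\widehat w\sim\gamma\lambda$. Finally,
$$\frac1{R_{\min}}=\sum_i\theta_i-\frac{(\sum_i\theta_i\beta_i)^2}{1+N}\sim NV. \tag{23}$$
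Since $R(\widehat w)=\widehat w^\top\Theta^{-1}\widehat w+(\beta^\top\widehat w)^2$, part (iii) follows. □

### A.3 Proof of Theorem 3.3

*Proof.* The function $\chi$ is continuous and $\chi(1)=2x_0^2>0$, so $\alpha$ exists.

**Step 1: a dual certificate.** For fixed $x$, the convex function $y\mapsto xy-\phi_\alpha(y)$ has derivative $x-T_\alpha(y)$. It is minimized over $[x_0,x_1]$ at $y=T_\alpha(x)$. Indeed, the derivative vanishes there if $F(x)\le1-\alpha$, and otherwise it is positive at $y=x_0=T_\alpha(x)$.

As a function of $x$, the minimum has derivative $T_\alpha(x)$ and equals $m_\alpha^2/2$ at $m_\alpha$. It therefore equals $\phi_\alpha(x)$. Also, $\phi_\alpha(x)+\phi_\alpha(y)+xy$ is strictly increasing in each variable and vanishes at $(x_0,x_0)$. Hence
$$-xy\le\phi_\alpha(x)+\phi_\alpha(y)\le xy. \tag{24}$$
Equality holds on the right on the support of $\pi_\alpha$. It holds on the left only at $(x_0,x_0)$.

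**Step 2: solution of (5).** Map $\mathcal K$ to the image $\pi$ of $bb'\mathcal K/\int b^2d\nu$ under $(b,b')\mapsto(1/b,1/b')$. Problem (5) becomes the minimization of $\iint xy\,d|\pi|$ over symmetric signed $\pi$ for which
$$\mathcal Q(g)=\int g^2d\mu-\iint g(x)g(y)\,d\pi$$
is nonnegative on continuous functions and $\mathcal Q(1)=0$. By the Cauchy–Schwarz inequality for $\mathcal Q$, any such $\pi$ has marginals $\mu$. Then (24) gives
$$\iint xy\,d|\pi|\ge2\int\phi_\alpha\,d\mu. \tag{25}$$
The measure $\pi^*=\pi_\alpha-\alpha\delta_{(x_0,x_0)}$ is feasible, since for it $\mathcal Q(g)=\frac12\iint\{g(x)-g(y)\}^2d\pi_\alpha$. It attains equality in (25).

Let $\pi$ be any minimizer. Equality in (25) forces its negative part to be $s\delta_{(x_0,x_0)}$ for some $s\ge0$. It also forces its positive part onto the antitone set where the right inequality in (24) is an equality. The positive part is thus the countermonotone coupling of $\mu+s\delta_{x_0}$ with itself, and its support meets the diagonal at $F^{-1}((1-s)_+/2)$.

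An antitone set meets the diagonal at most once, and this one contains $(m_\alpha,m_\alpha)$. Hence $s=\alpha$ and $\pi=\pi^*$. Theorem 3.1(i) now gives $\widehat\pi\to\pi^*$.

**Step 3: the portfolio.** Section A.1 showed that $\sum_i|\omega_i-\theta_i|=o(p)$. For continuous $g$, it follows that
$$\frac1N\sum_ig(x_i)(\widehat\Omega\mathbf 1)_i\to\int g(x)x^2d\mu-\iint g(x)xy\,d\pi^*=\iint g(x)\,x(x-y)\,d\pi_\alpha .$$
For $g=1$ the limit is $\frac12\iint(x-y)^2d\pi_\alpha>0$. Dividing by this number and using (6) gives the weak limit and its atom (8).

Suppose that $p\|\widehat w\|_2^2$ were bounded along a subsequence. Then $\{\sum_i\widehat w_ig(x_i)\}^2\le C\int g^2d\mu_p$ for every continuous $g$. The weak limit would be absolutely continuous with respect to $\mu$, which has no atoms. This contradicts (8). Hence $pR(\widehat w)\ge p\|\widehat w\|_2^2/\kappa\to\infty$, and (23) completes the proof. □

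### A.4 Proof of Corollary 3.4

*Proof.* Suppose that no constant works for the given $\nu$ and $\kappa$. Then for every integer $k$ there is an admissible sequence, with $C=k$, along which $R(\widehat w)/(1/p+\lambda^2)$ is unbounded. From the $k$th sequence choose a member with this ratio at least $k$, with $p\ge k$ and $\lambda\le1/k$, and with $\nu_p$ within $1/k$ of $\nu$ in the Lévy metric. These members have $\epsilon/\lambda\le1/k$ and $\lambda p\ge\sqrt p$. They form a sequence that satisfies (A1)–(A3) and contradicts (7).

For the lower bound, let $\bar\beta=1/x_0$ and $s=e/(2\bar\beta^2)$. Put $\beta'=(1-s)\beta+s\bar\beta\mathbf 1$. The market $\Sigma'=\beta'\beta'^\top+\Theta^{-1}$ satisfies the same conditions with the same $\nu$, and $|\Sigma'-\Sigma|_\infty\le e$. The input $S=\Sigma$ is therefore admissible for both markets.

Every portfolio satisfies $\beta'^\top w=(1-s)\beta^\top w+s\bar\beta$. One of its two market exposures thus has absolute value at least $s\bar\beta/2$. Its residual variance is at least $1/(\kappa p)$ in both markets. □

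### A.5 Proof of Proposition 4.1

*Proof.* Split the assets into three groups of size $q$, the third consisting of those with beta $-1$. Let $U$ be the $p\times3$ matrix of group indicators. Assume $q\ge16$ and put $\delta=2q^{-1/4}$. For independent standard normal $\zeta_1,\zeta_2,\zeta_3$, let $Q$ be the precision matrix of
$$Z_1=\sqrt{1-\lambda}\,\zeta_1,\qquad Z_2=(1+\delta)Z_1+\delta^2\zeta_2,\qquad Z_3=-Z_1+\sqrt\delta\,\zeta_3 .$$
With $u_1=(1,0,0)^\top$, $u_2=(-1-\delta,1,0)^\top$ and $u_3=(1,0,1)^\top$,
$$Q=\frac{u_1u_1^\top}{1-\lambda}+\frac{u_2u_2^\top}{\delta^4}+\frac{u_3u_3^\top}{\delta}.$$
Define the mutually inverse matrices
$$\Omega=\frac{I-UU^\top/q}{1+\lambda}+\frac{UQU^\top}{q^2},\qquad W=(1+\lambda)(I-UU^\top/q)+UQ^{-1}U^\top,$$
and set $S=W+\lambda(\beta\beta^\top-I)$. The entries of $UQ^{-1}U^\top$ are $(1-\lambda)\beta_i\beta_j+O(\delta)$, so $\epsilon=O(\delta)$.

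We have $Q_{ll}\le7\delta^{-4}\le q/(1+\lambda)$, $Q_{12}<0$, $Q_{13}>0$ and $Q_{23}=0$. Hence $\Omega_{ij}\beta_i\beta_j\le0$ for all $i\ne j$. Conditions (2) hold, so $\widehat\Omega=\Omega$.

The total weight of the third group is $(Q\mathbf 1)_3/(\mathbf 1^\top Q\mathbf 1)$. Its numerator is $2/\delta$ and its denominator is at least $\delta^{-2}$, so it is at most $2\delta$. Therefore $\beta^\top\widehat w\ge1-4\delta$, and $R(\widehat w)\ge(\beta^\top\widehat w)^2\ge1-8\delta$. □
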